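# THE VALUE AND THE PRICE OF EARLY TRIAL TERMINATION IN BAYESIAN OPTIMIZATION WITH HIDDEN NOISE LEVELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian optimization with early trial termination measures a configuration repeatedly and decides during the trial when to stop. Its existing analysis assumes one known noise level. This paper determines what early termination can gain, and what it costs, when each trial has Gaussian noise of an arbitrary hidden level.

(a) Consider Matérn objectives, high confidence, and $N$ trials of bounded length, of which a fraction $\rho$ may be extended beyond the minimum length, with room for three extra steps. With revealed noise levels, the noise-weighted number of trials needed for a given accuracy has some order $D$. We find, up to constants, the minimax factor by which hiding the levels inflates this number. It is $\min\{(N/D)^{1/4},\rho^{-1/3}\}$ for minimum length one, $1+\log\min\{N/D,1/\rho\}$ for minimum length two, and constant from three onward. If each length must be fixed before its trial, both $\rho^{-1/3}$ and $\log(1/\rho)$ deteriorate to $1/\rho$.

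(b) Consider testing the sign of a weak signal from trials with lengths between $q_{\min}\ge3$ and $q_{\max}$. If the test must be valid under every termination rule, including rules that depend on the unknown parameters, hidden noise levels cost exactly $2+2\sum_{j=q_{\min}+1}^{q_{\max}}1/j$ steps per trial. Without early termination they cost two.

## 1 INTRODUCTION

The throughput of a parallel training configuration is estimated by timing a few training steps. OPPA (Anonymous, 2027) searches over such configurations with Bayesian optimization (BO). It gives every trial a minimum number $q_{\min}$ of steps, and lets only a few trials continue to $q_{\max}$. Its Thm. 4.1 states that regret remains sublinear under this scheme. Its Sec. H argues, without a theorem, that choosing the length during a trial is better than choosing it beforehand.

That analysis assumes that all measurements share one known variance. The implementation instead **estimates a separate variance for each trial, from that trial's own few steps**. Terminating a trial therefore limits both the precision of its result and what the learner knows about that precision. The second effect is invisible when the variance is known.

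This paper asks how far the guarantees for early termination can be improved once this effect is included. In Sec. 3, we formulate BO with Gaussian noise whose level is hidden and may change between trials. In Sec. 4, we give a method that extends a trial only if its first measurements lie near the current prediction. In Sec. 5, we state two results, each with matching upper and lower bounds.

- **The value of early termination** (Thm. 5.1). For Matérn objectives, bounded lengths and high confidence, we find the minimax order for every budget of extended trials. Deciding during the trial improves the dependence on the budget by a cube root when $q_{\min}=1$, and exponentially when $q_{\min}=2$. For $q_{\min}\ge3$, the known-noise order is attainable without extending any trial.
- **The price of early termination** (Thm. 5.2). For $q_{\min}\ge3$, we find the exact number of steps lost per trial by a weak-signal test that is valid under every termination rule.

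## 2 BACKGROUND AND RELATED WORKS

**BO with replication.** Binois et al. (2019) and Dai et al. (2023) decide on replication before observing the replicates. Makarova et al. (2021) and Che et al. (2026) learn the variance with a second Gaussian process, which requires it to be a regular function of the configuration. We assume no such regularity. To our knowledge, no minimax separation between deciding before and during a trial was known in this setting.

**Variance-dependent bandit bounds.** Iwazaki & Takeno (2025) bound the regret of kernelized bandits through the total variance. Zhao et al. (2026) obtain a harmonic-mean dependence for simple regret in linear bandits. Both use the noise levels, whereas our bounds are inverse-variance weighted and our method never sees the levels.

**Estimating a common mean.** Chierichetti et al. (2014), Liang & Yuan (2020), Compton & Valiant (2024), and Han et al. (2026) study $n$ Gaussians with a common mean and unknown variances. These are the closest works to Thm. 5.1. They establish, up to logarithms, the threshold of $n^{1/4}$ accurate observations, which is the origin of our exponent $1/4$. Compton & Valiant also show that two coordinates per variance recover the known-variance rate (with the smallest variance omitted) up to polylogarithmic factors. These works concern the analogue of $\rho=0$. For our criterion we remove the logarithmic slack, show that two measurements lose exactly one logarithm, and determine the dependence on $\rho$.

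For groups of fixed size $q$, the weight $q-2$ goes back to Bartlett (1936) and Neyman & Scott (1948). The loss of two steps is thus classical. The harmonic sum in Thm. 5.2 and its optimality are, to our knowledge, new.

**Borrowed techniques.** We use phased elimination (Li & Scarlett, 2022), barycentric spanners (Awerbuch & Kleinberg, 2008), and bump-function lower bounds (Scarlett et al., 2017; Cai & Scarlett, 2021). Our tests bet against symmetry (see Ramdas et al., 2020) and are weighted, sequential relatives of the balance tests of Compton & Valiant. Sec. C uses the moment calculation of James & Stein (1961) and a squared-sine prior as in Bickel (1981).

## 3 PROBLEM SETTING

Let $\mathcal X=[0,1]^d$, and let $\mathcal F$ be the unit ball of the RKHS of a Matérn kernel with smoothness $\nu>0$ and $k(x,x)=1$. The objective $f\in\mathcal F$ is unknown. Write $q=q_{\min}$ and $Q=q_{\max}$.

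In trial $i=1,\dots,N$, the learner selects $x_i\in\mathcal X$, possibly one it has tried before. The environment selects a hidden noise level $s_i>0$, which may depend on $f$, $x_i$, earlier trials and private randomness. The learner then observes

$$y_{i,j}=f(x_i)+s_i\xi_{i,j},\qquad j=1,\dots,\hat q_i,$$

where the $\xi_{i,j}$ are independent standard Gaussians and $q\le\hat q_i\le Q$. A trial is *extended* if $\hat q_i>q$. At most $\rho N$ trials may be extended. We compare two kinds of randomized learner.

**A.** An *on-the-fly* learner decides after each measurement whether to terminate.

**B.** An *up-front* learner privately fixes $\hat q_i$ before seeing $y_{i,1}$. It may use all earlier trials.

Since a trial can be arbitrarily noisy, we count trials by their quality. Let $r_i=\max f-f(x_i)$, and let $n_\varepsilon$ be the last trial with $r_i>\varepsilon$, or zero if there is none. The *weighted number of trials* needed for accuracy $\varepsilon$ is

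$$K=\sum_{i\le n_\varepsilon}w_i,\qquad w_i=\min\{1,\varepsilon^2/s_i^2\}.$$

Let $K^*$ be the infimum of all $k$ for which some learner has $\mathbb P(K>k)\le\delta$ for every $f\in\mathcal F$ and every environment. Put

$$D=\varepsilon^{-d/\nu}\log(1/\delta),\qquad \eta=D/N.$$

Unless stated otherwise, the positive constants $c,C,\varepsilon_0$ depend only on $d$, the kernel and $Q$, and $c,C$ may change between lines.

## 4 METHOD

Algorithm 1 repeats three steps: ① selecting configurations, ② trialing them, and ③ turning measurements into confidence statements. It halts whenever the $N$ trials are used up. Let $p$ be the dimension of the space of polynomials of degree at most $\lfloor\nu\rfloor$ on $\mathbb R^d$.

**Algorithm 1.** Set $\mathcal X_0=\mathcal X$ and $\hat f_0=0$. For phases $k=0,1,\dots$, while $4\cdot2^{-k}>\varepsilon$:

1. Select a finite design $\mathcal S_k\subset\mathcal X_k$ (Step ①).
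2. At each $x\in\mathcal S_k$, repeat Steps ② and ③ until the recorded statements confine $f(x)$ to an interval of length at most $2^{-k}/(4p)$.
3. Choose $\hat f_{k+1}\in\mathcal F$ with values in these intervals, or arbitrarily if none exists.
4. Set $\mathcal X_{k+1}=\{x\in\mathcal X_k:\hat f_{k+1}(x)\ge\max_{\mathcal X_k}\hat f_{k+1}-2^{-k}\}$.

Spend any remaining trials, unextended, at a point of the final set.

### 4.1 SELECTING THE CONFIGURATIONS TO TRIAL

In Step ①, we take the design given by Lemma A.1 for $\mathcal X_k$ and $r=2^{-k}$. It has at most $C2^{kd/\nu}$ points.

### 4.2 TRIALING WITH EARLY TERMINATION

At a design point $x$ of phase $k$, define

$$u=\frac{2^{-k}}{16p},\qquad J=16p+1,\qquad \theta_j=\hat f_k(x)+ju\quad(j=-J,\dots,J).$$

Let $y$ be the vector of the first $m=\min\{q,3\}$ measurements of a trial, and put $z_j=(y-\theta_j\mathbf 1)/u$. After $q$ steps, Step ② either terminates the trial or extends it by three steps. It follows one of the rules in Tab. 1.

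*Table 1: Termination rules and their parameters $\lambda$ and $t$.*

| Rule | $\lambda$ for $q=1$ | $\lambda$ for $q=2$ | $t$ | Extend the trial |
|---|---|---|---|---|
| I | $\eta^{1/4}$ | $1/(1+\log(1/\eta))$ | $1$ | never |
| II | $\rho^{1/3}$ | $1/(1+\log(1/\rho))$ | $\rho/(\lambda\sqrt\eta)$ | with probability $\lambda$, if $\lVert z_0\rVert\le2Jt$ |
| III | $\rho$ | $\rho$ | $\infty$ | with probability $\lambda$ |

For $q\ge3$ we use Rule I with $\lambda=1$. Rule I is always *admissible*. Rules II and III are admissible when $t\ge1$ and $\rho\ge\eta$. Rules I and III are available to an up-front learner.

A quiet trial starts near the current prediction, while a very noisy one rarely does. Rule II uses this to direct its extensions toward quiet trials.

### 4.3 COLLECTING EVIDENCE WITHOUT A VARIANCE ESTIMATE

Step ③ keeps accounts $(j,+)$ and $(j,-)$ at each design point, with initial wealth one. Let $I$ indicate that the trial was extended, and form $z_j'$ from the three extra measurements in the same way as $z_j$. For a small constant $\gamma\le1/4$, set

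$$g_j=\gamma\,\mathrm{sgn}\langle z_j,\mathbf 1\rangle\left(\frac{\lambda}{\max\{t,\|z_j\|\}}+\sqrt\eta\right),\qquad g_j'=\frac{\gamma\,\mathrm{sgn}\langle z_j',\mathbf 1\rangle}{\max\{1,\|z_j'\|\}}. \tag{1}$$

The wealth of account $(j,\pm)$ is multiplied by $F=(1\pm g_j)(1\pm Ig_j')$. When it reaches $e^L$, the account is closed. We then record $f(x)\ge\theta_j$ for sign $+$, or $f(x)\le\theta_j$ for sign $-$. Here $L=\log(2n_{\rm acc}/\delta)$, where $n_{\rm acc}=C\varepsilon^{-d/\nu}$ bounds the total number of accounts.

## 5 RESULTS AND DISCUSSION

**The value of early termination.** Algorithm 1 is optimal up to constants for both kinds of learner.

**Theorem 5.1.** *Let $Q\ge q+3$, $0<\delta\le\varepsilon\le\varepsilon_0$, $N\ge D$ and $\rho\in[0,1]$. Then $cD\,\Pi\le K^*\le CD\,\Pi$, where $\Pi$ is as follows, with $1/0=\infty$.*

| Learner | $q=1$ | $q=2$ | $q\ge3$ |
|---|---|---|---|
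| On-the-fly | $\min\{(N/D)^{1/4},\,\rho^{-1/3}\}$ | $1+\log\min\{N/D,\,1/\rho\}$ | $1$ |
| Up-front | $\min\{(N/D)^{1/4},\,1/\rho\}$ | $\min\{1+\log(N/D),\,1/\rho\}$ | $1$ |
| Either, with each $s_i$ revealed | $1$ | $1$ | $1$ |

*The lower bounds hold even if the noise levels are i.i.d. from a distribution known to the learner.*

The proof is in Secs. A and B. As an example, take $q=1$ and $\rho=(D/N)^{1/4}$. This budget gains an up-front learner at most a constant factor, while early termination reduces $\Pi$ from $(N/D)^{1/4}$ to $(N/D)^{1/12}$. For $q=2$, large $N/D$ and $\rho=1/\log(N/D)$, the two orders are $\log(N/D)$ and $\log\log(N/D)$.

**Cumulative regret.** For $q\ge3$, the same analysis bounds OPPA's regret criterion in terms of the *median* noise level.

**Corollary 5.1.** *Let $q\ge3$, $\delta\in(0,1)$ and $L_N=\log(2N/\delta)$. Let $\tilde s_i$ be the $\lceil i/2\rceil$-th smallest of $s_1,\dots,s_i$. A learner that extends no trial achieves, with probability at least $1-\delta$,*

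$$\sum_{i=1}^Nr_i\le C\sum_{i=1}^N\left[\Big(\frac{L_N}{i}\Big)^{\nu/d}+\Big(\frac{L_N\tilde s_i^2}{q\,i}\Big)^{\nu/(2\nu+d)}\right],$$

*where $C$ depends only on $d$ and the kernel.*

Some term that does not decay with $q$ is unavoidable, because the first trial is chosen without data. The explicit bound (34) in the OPPA paper lacks such a term, since its step (38) uses $x\le\log(1+x)$. We do not rely on that bound.

**The price of early termination.** OPPA's default $q_{\min}=5$ lies in the last column of Thm. 5.1, where only constants remain. We determine them for the basic comparison in BO: deciding whether a configuration is better or worse than a known reference.

Suppose that all $N$ trials have the same mean $\mu\in\{-1,+1\}$. Their lengths in $[q,Q]$ are set by a termination rule that the test does not know. The rule may use $\mu$, the noise levels, past measurements and private randomness, but no future measurements. The test sees only the measurements, grouped by trial.

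Call $\Gamma\ge0$ an *attainable charge* if there is an $s_0$ with the following property. For every $N$ and $W>0$, some test of the sign of $\mu$ satisfies

$$\mathbb P\Big(\text{the test errs, and }\sum_{i=1}^N\frac{\hat q_i-\Gamma}{s_i^2}\ge W\Big)\le e^{-W/2} \tag{2}$$

for both signs, all environments with $s_i\ge s_0$, and all termination rules. With revealed noise levels, the likelihood ratio test satisfies (2) with $\Gamma=0$. Thus $\Gamma$ counts the steps lost per trial.

**Theorem 5.2.** *For $3\le q\le Q$, the infimum of the attainable charges is*

$$\Gamma^*=2+2\sum_{j=q+1}^{Q}\frac1j .$$

*If every length is fixed before its trial begins, the infimum is $2$.*

The proof is in Sec. C. For the values $q=5$ and $Q=30$ used in several OPPA experiments, $\Gamma^*\approx5.42$. The hard example terminates only a vanishing fraction of the trials early, so the additional charge persists even when early termination is rare.

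## 6 CONCLUSION

With hidden Gaussian noise levels and a limited number of extensions, early termination is provably stronger than up-front replication when the minimum trial length is one or two. For bounded lengths and high confidence, Thm. 5.1 gives the size of this advantage up to constants. From three steps onward the advantage in order disappears. In that regime, a weak-signal test that tolerates every termination rule loses about $2+2\log(q_{\max}/q_{\min})$ steps per trial, and Thm. 5.2 gives the exact value.

## A PROOF OF THE UPPER BOUNDS IN THM. 5.1

We use two standard facts. First, the squared Matérn norm of a function on $\mathcal X$ is equivalent to the minimum of $\int|\hat g(\omega)|^2(1+\|\omega\|^2)^{\nu+d/2}d\omega$ over its extensions $g$ to $\mathbb R^d$ (see Kanagawa et al., 2018). Second, by Ville's inequality, a nonnegative supermartingale started at one ever reaches $a$ with probability at most $1/a$.

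### A.1 CONSTRUCTION OF THE DESIGN

**Lemma A.1.** *For every nonempty compact $\mathcal X'\subset\mathcal X$ and $r\in(0,1]$, there is $\mathcal S\subset\mathcal X'$ with $|\mathcal S|\le Cr^{-d/\nu}$ such that every $g$ of RKHS norm at most $2$ satisfies*

$$\sup_{\mathcal X'}|g|\le p\max_{\mathcal S}|g|+r/4 .$$

*Proof.* Consider a cube of side $h$, and put $n=\lfloor\nu\rfloor$. In the Fourier integral for $g$, discard the frequencies $\|\omega\|>1/h$. Replace each remaining exponential by its degree-$n$ Taylor polynomial at the center of the cube. By Cauchy–Schwarz, the resulting polynomial approximates $g$ on the cube to within

$$C\Big(\int\min\{1,h\|\omega\|\}^{2n+2}\|\omega\|^{-2\nu-d}\,d\omega\Big)^{1/2}\le Ch^\nu .$$

Cover $\mathcal X$ by closed cubes of side $h=cr^{1/\nu}$. For each cube meeting $\mathcal X'$, take a basis of the polynomials of degree at most $n$ restricted to the intersection. Choose as many points of the intersection as there are basis elements, maximizing the absolute evaluation determinant. By Cramer's rule, every such polynomial is bounded on the intersection by $p$ times its largest absolute value at these points.

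Let $\mathcal S$ be the union of the chosen points. Then $\sup_{\mathcal X'}|g|\le p\max_{\mathcal S}|g|+(p+1)Ch^\nu$, and the last term is at most $r/4$ for small $c$. □

### A.2 ANALYSIS OF ONE TRIAL

Condition on the past and on the current noise level $s$. For an account $(j,+)$, put $v=(f(x)-\theta_j)/u$, $\sigma=s/u$ and $\bar\sigma=\max\{1,\sigma\}$. Accounts $(j,-)$ are symmetric, with $v$ negated. Under Rule I, read $\eta I/\rho$ as zero.

**Lemma A.2.** *There are constants $\gamma,\alpha,C>0$ such that every admissible rule satisfies the following.*

*(a) If $v\le0$, then $\mathbb EF\le1$.*

*(b) If $v\in[1,2]$ and $|f(x)-\theta_0|\le16pu$, then*

$$\mathbb E\big[F^{-1}e^{\alpha\eta I/\rho}\big]\le\exp\big(C\eta-\alpha\lambda/\bar\sigma^2\big).$$

*Proof.* Drop the index $j$, and write $z=v\mathbf 1+\sigma\xi$. Comparing the densities at $z$ and $-z$ gives

$$\mathbb Eg=\mathbb E\big[\,|g|\tanh\big(v|\langle z,\mathbf 1\rangle|/\sigma^2\big)\big]. \tag{3}$$

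The same identity holds for $g'$, which is independent of $(z,I)$. This proves (a).

*Mean of the bet.* Let $v\in[1,2]$. The event $\{\|\xi\|\le2,\ \langle\xi,\mathbf 1\rangle\ge1\}$ has probability at least $c$. On it, $\|z\|\le6\bar\sigma$ and $\langle z,\mathbf 1\rangle\ge\bar\sigma$, so the hyperbolic tangent in (3) is at least $1/(2\bar\sigma)$. Hence

$$\mathbb Eg\ge c\gamma G,\qquad G=\frac{\lambda}{\bar\sigma\max\{t,\bar\sigma\}}+\frac{\sqrt\eta}{\bar\sigma}.$$

*Second moment.* Let $V=\mathbb E\max\{t,\|z\|\}^{-2}$. We claim that $\lambda^2V\le CG$. If $\bar\sigma\le t$, which includes Rule III, this follows from $V\le t^{-2}$.

Otherwise $\sigma=\bar\sigma>t$. Since $\mathbb P(\|z\|\le r)\le C(r/\sigma)^m$,

$$V=\int_t^\infty\frac{2\,\mathbb P(\|z\|\le r)}{r^3}\,dr\le C\times\begin{cases}1/(t\sigma),&m=1,\\ (1+\log(\sigma/t))/\sigma^2,&m=2,\\ 1/\sigma^2,&m=3.\end{cases}$$

For $m=3$ the claim follows at once. For $m=1$ it follows because Rules I and II both have $\lambda^2/t=\sqrt\eta$. For $m=2$, both rules have $1+\log(1/(t\sqrt\eta))\le1/\lambda$. Hence $1+\log(\sigma/t)\le1/\lambda+\sigma\sqrt\eta$, and the claim follows again.

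Thus $\mathbb Eg^2\le C\gamma^2(G+\eta)$. As $|g|\le1/2$, we have $(1+g)^{-1}\le1-g+2g^2$. Fixing $\gamma$ small enough gives

$$\mathbb E(1+g)^{-1}\le1-cG+C\eta,\qquad \mathbb E(1+g')^{-1}\le1-c/\bar\sigma^2 .$$

The second inequality is the same calculation with $(m,\lambda,t,\eta)=(3,1,1,0)$.

*Paying for extensions.* Let $P=\mathbb P(I=1)$ and $\alpha\le1$. Admissibility gives $e^{\alpha\eta I/\rho}\le1+2\alpha\eta I/\rho$. Integrating out $g'$ first and using $2/3\le(1+g)^{-1}\le2$, we obtain

$$\mathbb E\big[F^{-1}e^{\alpha\eta I/\rho}\big]\le1+C\eta-c\big(G+P/\bar\sigma^2\big)+4\alpha\eta P/\rho .$$

Part (b) therefore follows, for small $\alpha$, from the two inequalities

$$\eta P/\rho\le C(G+\eta),\qquad G+P/\bar\sigma^2\ge c\lambda/\bar\sigma^2 . \tag{4}$$

They hold under Rule I because $P=0$ and $t=1$, and under Rule III because $P=\rho=\lambda$.

Under Rule II, $P\le C\lambda t/\bar\sigma$, so $\eta P/\rho\le C\sqrt\eta/\bar\sigma\le CG$. If $\bar\sigma\ge t$, then $G\ge\lambda/\bar\sigma^2$. If $\bar\sigma<t$, then $\|\xi\|\le2$ implies $\|z_0\|\le16\sqrt2\,p+2t\le2Jt$, so $P\ge c\lambda$. This proves (4). □

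### A.3 ANALYSIS OF ALGORITHM 1

*Correctness.* By Lemma A.2(a), Ville's inequality and a union bound, all recorded statements are true with probability at least $1-\delta/2$. On this event the following hold in every phase:

- $|\hat f_k-f|\le2^{-k}$ on $\mathcal X_k$;
- $\mathcal X_k$ is compact and contains every maximizer of $f$;
- every point of $\mathcal X_k$ has regret at most $4\cdot2^{-k}$.

They hold for $k=0$ since $|f|\le1$. For the induction step, Lemma A.1 applied to $\hat f_{k+1}-f$ gives error at most $2^{-k-1}$ on $\mathcal X_k$. The elimination rule then gives the other two properties. In particular, all trials after the last phase have regret at most $\varepsilon$.

*Cost.* As long as no false statement has been recorded, each design point has exactly one account of each sign with $v\in[1,2)$. Call these accounts *decisive*. Once both are closed, $f(x)$ is confined to an interval of length at most $4u=2^{-k}/(4p)$, and the algorithm moves on.

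Let $\mathcal T_+$ be the set of trials at whose start no false statement has been recorded and the decisive $+$ account is open. Let $F_i$ be the multiplier of that account. Membership in $\mathcal T_+$ is predictable, so by Lemma A.2(b),

$$\prod_{i\in\mathcal T_+,\ i\le n}F_i^{-1}\exp\big(\alpha\eta I_i/\rho+\alpha\lambda/\bar\sigma_i^2-C\eta\big) \tag{5}$$

is a supermartingale in $n$.

No wealth ever exceeds $e^{L+1}$. There are at most $C\varepsilon^{-d/\nu}$ design points, and $L\le C\log(1/\delta)$ because $\delta\le\varepsilon$. Hence $\sum_{\mathcal T_+}\log F_i\le CD$. By Ville's inequality, with probability at least $1-\delta/4$,

$$\sum_{i\in\mathcal T_+}\big(\eta I_i/\rho+\lambda/\bar\sigma_i^2\big)\le C\big(D+\eta N+\log(4/\delta)\big)\le CD .$$

The same holds for $\mathcal T_-$. When all statements are true, the two sets cover every trial of every phase. Also $u\ge\varepsilon/(64p)$, so $\bar\sigma_i^{-2}\ge cw_i$. Therefore, with probability at least $1-\delta$,

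$$K\le CD/\lambda,\qquad \sum_iI_i\le C_1\rho N \tag{6}$$

for a constant $C_1\ge1$. To respect the budget surely, run the algorithm with $\rho/C_1$ in place of $\rho$, and refuse any extension that would exceed $\rho N$. On the event just described, none is refused. The substitution changes $\Pi$ by a bounded factor.

*Choice of rule.* For $q\ge3$ we have $\lambda=1$. Let $q\le2$.

An on-the-fly learner uses Rule II if it is admissible, in which case $1/\lambda=\Pi$. Otherwise it uses Rule I. In that case $\rho<\eta^{3/4}$ if $q=1$, and $\rho<\sqrt\eta$ if $q=2$. Either way $1/\lambda\le2\Pi$.

An up-front learner uses whichever of Rules I and III has the larger $\lambda$, so that $1/\lambda=\Pi$. This choice is admissible because Rule I has $\lambda\ge\eta$.

Finally, suppose that $s$ is revealed. From one measurement $y$ and fresh standard Gaussians $\xi'_1,\xi'_2,\xi'_3$ with average $\bar\xi'$, form $y+\sqrt3\,s(\xi'_j-\bar\xi')$ for $j=1,2,3$. These are independent $\mathcal N(f(x),3s^2)$ variables, so the bound for $q=3$ applies. □

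### A.4 PROOF OF COROLLARY 5.1

Average the measurements in three blocks of size $\lfloor q/3\rfloor$. This gives three measurements of variance at most $5s_i^2/q$. Use Rule I with $\lambda=1$ and with $\eta=0$ in (1), a case covered by the proof of Lemma A.2. Run the phases until the trials are used up. At most $N$ design points are visited, so we may take $n_{\rm acc}=2(2J+1)N$.

Ville's inequality controls (5) at all times. Hence, with probability at least $1-\delta$, every trial $i$, with phase $k$, satisfies $r_i\le4\cdot2^{-k}$ and

$$\frac i2\min\Big\{1,\frac{q4^{-k}}{\tilde s_i^2}\Big\}\le\sum_{l\le i}\min\Big\{1,\frac{q4^{-k}}{s_l^2}\Big\}\le C2^{kd/\nu}L_N .$$

Solving for $2^{-k}$ and summing over $i$ proves the claim. □

## B PROOF OF THE LOWER BOUNDS IN THM. 5.1

### B.1 INFORMATION IN ONE TRIAL

Let $T>0$ be a random precision. The density of $\xi/\sqrt T$ in $\mathbb R^q$ is $\varphi(\|z\|^2)$, where

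$$\varphi(R)=\mathbb E\big[(T/2\pi)^{q/2}e^{-TR/2}\big].$$

Put $\psi=\log\varphi$ and $R=\|z\|^2$, so that $\mathbb E[T\mid z]=-2\psi'(R)$. Define

$$\mathcal I=4\,\mathbb E\big[R\,\psi'(R)^2\big],\qquad \kappa=\mathbb E\min\{1,T\}.$$

**Lemma B.1.** *Suppose that, for some $b\le4$ and all $R\ge0$,*

$$|\psi'(R)|\le b/\sqrt{1+R},\qquad \psi''(R)\le b/(1+R). \tag{7}$$

*Consider a trial with noise variance $1/T$ and mean either $0$ or $a$, where $qa^2\le\beta\le1$. The KL divergence from the first law of the observed trial to the second is at most $C\beta(\mathcal I+B\,\mathbb P_0(I=1))$. Here $B=b$ for an on-the-fly learner, and $B=\mathbb ET$ for an up-front learner.*

*Proof.* Let $v=a\mathbf 1$ and $p_0(z)=\varphi(\|z\|^2)$. By (7), $\log p_0$ is $2b$-Lipschitz. Bounding KL by $\chi^2$, the first $q$ measurements contribute at most

$$\int\frac{(p_0(z)-p_0(z-v))^2}{p_0(z-v)}dz\le\|v\|^2\int_0^1\!\!\int\frac{\|\nabla p_0(z-rv)\|^2}{p_0(z-v)}dz\,dr\le e^{2b}\beta\,\mathcal I .$$

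If an up-front learner extends the trial, reveal $T$ at the outset. The whole trial then contributes at most $Q\beta\,\mathbb ET/2$.

If an on-the-fly learner extends the trial after seeing $z$, reveal $T$ and all remaining measurements at that point. Given $z$, the remaining measurements contribute at most $Q\beta\,\mathbb E_0[T\mid z]/2\le Qb\beta$. With $R'=\|z-v\|^2$, the divergence between the two conditional laws of $T$ equals

$$\psi(R')-\psi(R)-\psi'(R)(R'-R).$$

We have $|R'-R|\le\|v\|(2\sqrt R+1)$ and $1+\min\{R,R'\}\ge(1+R)/3$. By Taylor's theorem and (7), this divergence is at most $Cb\beta$. The chain rule and data processing complete the proof. □

### B.2 CONSTRUCTION OF THE NOISE DISTRIBUTIONS

**Lemma B.2.** *There are laws of $T$ satisfying (7) with the following parameters.*

*(a) For $q=1$ and any $\lambda\in(0,1/2]$: $\ b=3\lambda$, $\ \mathcal I\le C\lambda^4$, and $c\lambda^3\le\kappa\le\mathbb ET\le C\lambda^3$.*

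*(b) For $q=2$ and any $A\ge e^8$: $\ b=4$, $\ \mathcal I\le C\frac{\log A}{A}$, and $c\frac{\log^2A}{A}\le\kappa\le\mathbb ET\le C\frac{\log^2A}{A}$.*

*Proof.* (a) Put $A=\lambda^{-4}$ and $a=\lambda/(A-1)$, and take

$$\varphi(R)\propto\frac{R+1+\lambda}{(R+1)(R+A)}=\frac a{R+1}+\frac{1-a}{R+A}.$$

This is a mixture of Cauchy laws of scales $1$ and $\lambda^{-2}$. The first has weight $a/(a+(1-a)\lambda^2)\ge\lambda^3/2$. A standard Cauchy variable is $\xi/\sqrt T$ with $T\sim\chi_1^2$. So $\varphi$ has the required form, and $\kappa\ge c\lambda^3$.

Differentiation gives

$$0\le-\psi'\le\frac{\lambda}{(R+1)^2}+\frac1{R+A},\qquad \psi''\le\frac{2\lambda}{(R+1)^3}+\frac1{(R+A)^2},$$

which implies (7) with $b=3\lambda$. The mixture density is at most $C\lambda^2$. Hence

$$\mathcal I\le C\lambda^4\int\frac{z^2\,dz}{(1+z^2)^4}+\frac2A\le C\lambda^4,\qquad \mathbb ET=-2\,\mathbb E\psi'(R)\le C\lambda^3 .$$

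(b) Take $\varphi=\ell^2/Z$, where

$$\ell(R)=\log\frac{R+A}{R+1}=\int_1^A\frac{da}{R+a}=\int_0^\infty e^{-Rr}\,\frac{e^{-r}-e^{-Ar}}r\,dr$$

and $Z=\pi\int_0^\infty\ell^2\,dR$. We have $\ell\le\log(1+A/R)$, and $\ell\ge\log(4/3)$ on $[0,A]$, so $cA\le Z\le CA$. By convolution, $\ell^2$ is the Laplace transform of a nonnegative function. Thus $\varphi$ is a Gaussian scale mixture.

The first integral gives $|\ell'|\le\ell/(1+R)$ and $\ell''\le2\ell/(1+R)^2$, so (7) holds with $b=4$. Since $|\ell'|\le\min\{1/(1+R),A/R^2\}$,

$$\mathcal I=\frac{16\pi}Z\int_0^\infty R\,\ell'(R)^2\,dR\le C\,\frac{\log A}A .$$

Finally, $\mathbb ET=2\pi\varphi(0)=2\pi(\log A)^2/Z$ and $\mathbb ET^2=-4\pi\varphi'(0)\le8\pi(\log A)/Z$. As $\log A\ge8$, we get $\kappa\ge\mathbb ET-\mathbb ET^2\ge\mathbb ET/2$. □

### B.3 REDUCTION TO OPTIMIZATION

We first choose a law of $T$ such that

$$\frac{\kappa}{\mathcal I+B\rho+\eta}\ge c\,\Pi . \tag{8}$$

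If $\Pi<9$, take $T\equiv1$. The conclusion of Lemma B.1 then holds directly with $\mathcal I=q$ and $B=0$, and $\kappa=1$. This also covers $q\ge3$ and revealed noise levels.

If $\Pi\ge9$, apply Lemma B.2 with the following parameters. In each row, the last entry is at least $c\,\Pi$.

| Case | Parameter | Lower bound on the ratio in (8), up to a constant |
|---|---|---|
| $q=1$, on-the-fly | $\lambda=\max\{\eta^{1/4},\rho^{1/3}\}$ | $\lambda^3/(\lambda^4+\lambda\rho+\eta)$ |
| $q=1$, up-front | $\lambda=\max\{\eta^{1/4},\rho\}$ | $\lambda^3/(\lambda^4+\lambda^3\rho+\eta)$ |
| $q=2$, on-the-fly | $A=\min\{1/\eta,1/\rho\}$ | $\log^2A/(\log A+2)$ |
| $q=2$, up-front | $A=1/\eta$ | $\log^2A/(\log A+\rho\log^2A+1)$ |

Rescaling a fixed smooth bump to width $h\le1$ gives a function of RKHS norm at most $Ch^{-\nu}$. So, for small $\varepsilon_0$, there are $M\ge\max\{4,c\varepsilon^{-d/\nu}\}$ disjoint cubes $\mathcal C_l$ and nonnegative functions $f_l\in\mathcal F$, where $f_l$ is supported in $\mathcal C_l$ and has maximum $2\varepsilon$.

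For a small constant $c_1\le1$, let

$$\beta=\frac{c_1\eta}{\mathcal I+B\rho+\eta},\qquad s_i^2=\frac{4q\varepsilon^2}{\beta T_i},$$

where the $T_i$ are i.i.d. copies of $T$. Let $\mathbb P_l$ and $\mathbb P_0$ be the laws under $f_l$ and under the zero function. Dividing the measurements by $2\varepsilon\sqrt{q/\beta}$ puts each trial in the setting of Lemma B.1. Only trials in $\mathcal C_l$ distinguish $\mathbb P_l$ from $\mathbb P_0$. By the chain rule, the laws of the observed history satisfy

$$\sum_{l=1}^M\mathrm{KL}(\mathbb P_0\|\mathbb P_l)\le C\beta N(\mathcal I+B\rho)\le Cc_1D .$$

For small $c_1$, at least $M/2$ indices therefore have divergence at most $\frac14\log(1/\delta)$.

Let $E_l$ be the event that at least half of the trials lie outside $\mathcal C_l$. The complements of these events are disjoint, so one of those indices has $\mathbb P_0(E_l)\ge1/2$. For this index, data processing gives

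$$\tfrac14\log(1/\delta)\ge\tfrac12\log\big(1/\mathbb P_l(E_l)\big)-\log2 .$$

Hence $\mathbb P_l(E_l)\ge\sqrt\delta/4>2\delta$, provided that $\varepsilon_0<1/64$. Under $f_l$, the event $E_l$ implies $n_\varepsilon\ge\lceil N/2\rceil$.

The weights $w_i\in[0,1]$ are i.i.d. with mean at least $\beta\kappa/(4q)$, and $N\beta\kappa\ge cD\,\Pi$ by (8). By the Chernoff bound, $\sum_{i\le\lceil N/2\rceil}w_i\ge cD\,\Pi$ except with probability $e^{-cD}$. This is at most $\delta$ for small $\varepsilon_0$. Thus $\mathbb P_l(K\ge cD\,\Pi)>\delta$, which completes the proof of Thm. 5.1. □

## C PROOF OF THM. 5.2

Within a trial, write $S_j=\sum_{l\le j}y_l$ and $R_j=\sum_{l\le j}y_l^2$. Set

$$Y_q=S_q,\quad a_q=1,\qquad\text{and}\qquad Y_j=y_j,\quad a_j=1/j\quad(q<j\le Q).$$

Then $\Gamma^*=2\sum_{j=q}^Qa_j$ and $\sum_{j=q}^Qa_j(j-2)=Q-\Gamma^*$. For measurements with mean zero and noise level $s$, spherical symmetry and the $\chi^2$ moments give

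$$\mathbb E[Y_j^2\mid R_j]=a_jR_j,\qquad \mathbb ER_j=js^2,\qquad \mathbb ER_j^{-1}=\frac1{(j-2)s^2}. \tag{9}$$

Let $[x]_H$ denote $x$ clipped to $[-H,H]$.

### C.1 EVERY CHARGE ABOVE $\Gamma^*$ IS ATTAINABLE

For each trial, compute $U_{\hat q}$, where

$$U_n=\sum_{j=q}^n\big[(j-2)Y_j/R_j\big]_1 .$$

The test returns the sign of the sum of these values over all trials.

By symmetry, assume $\mu=1$. Condition on the past and on the noise level $s$ of the current trial. Let $\mathbb E_0$ refer to mean-zero measurements fed to the same termination rule. The likelihood ratio of the stopped trial is $\exp(S_{\hat q}/s^2-\hat q/(2s^2))$. With $X_n=S_n/s^2-U_n$, it follows that

$$\mathbb E\exp\Big(-U_{\hat q}+\frac{\hat q-\Gamma}{2s^2}\Big)=e^{-\Gamma/(2s^2)}\,\mathbb E_0e^{X_{\hat q}} . \tag{10}$$

The variable $X_q$ is odd in $y_{1:q}$, and each later increment is odd in the newest measurement. So $(X_n)_{n\ge q}$ is a mean-zero martingale under $\mathbb E_0$. Optional stopping for the submartingale $e^{X_n}$ gives $\mathbb E_0e^{X_{\hat q}}\le\mathbb E_0e^{X_Q}$, a bound that does not involve the rule.

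Write $y=s\xi$. As $s\to\infty$,

$$sX_Q\to X^*=\sum_{j=q}^QY_j(\xi)\Big(1-\frac{j-2}{R_j(\xi)}\Big).$$

The summands are orthogonal. By (9), the $j$-th has second moment $a_j\{j-2(j-2)+(j-2)\}=2a_j$. Hence $\mathbb E(X^*)^2=\Gamma^*$.

For $s\ge1$, clipping gives $|X_Q|\le|S_Q(\xi)|+Q$, and so

$$0\le s^2\big(e^{X_Q}-1-X_Q\big)\le C\big(S_Q(\xi)^2+R_q(\xi)^{-1}\big)e^{|S_Q(\xi)|}.$$

The right side is integrable because $q\ge3$. By dominated convergence, $s^2(\mathbb E_0e^{X_Q}-1)\to\Gamma^*/2$.

Thus, for $\Gamma>\Gamma^*$, there is an $s_0$ such that (10) is at most one for all $s\ge s_0$ and all rules. The product over trials of the exponentials on the left of (10) then has expectation at most one. On the event in (2), this product is at least $e^{W/2}$. Markov's inequality proves (2).

### C.2 NO CHARGE BELOW $\Gamma^*$ IS ATTAINABLE

Fix $\Gamma<\Gamma^*$ and $s_0$. We use means $\pm\Delta$ and noise levels $s_i\ge1$, with $\Delta\le1/s_0$. Dividing all measurements by $\Delta$ recovers the setting of the theorem. The condition in (2) becomes $\Delta^2\sum_i(\hat q_i-\Gamma)/s_i^2\ge W$.

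*Step 1: the noise levels.* Let the variances $v=s^2$ be i.i.d. with density $g(v)\propto\sin^2(\pi\log v/A)$ on $[1,e^A]$. Let $\mathbb E_0$ now refer to a full-length trial with mean zero and this random variance. Put

$$\bar M=\mathbb E_0s^{-2},\qquad M_j=\mathbb E_0[s^{-2}\mid y_{1:j}],\qquad \Phi=\sum_{j=q}^QY_jM_j .$$

Each $M_j$ is a function of $R_j$, so the summands of $\Phi$ are orthogonal.

Integrate $g(v)\,\partial_v\big(v^{1-j/2}e^{-R_j/(2v)}\big)$ by parts. The boundary terms vanish, which gives

$$R_jM_j=j-2+\mathbb E_0[\zeta\mid y_{1:j}],\qquad \zeta=-\frac{2vg'(v)}{g(v)}=-\frac{4\pi}A\cot\frac{\pi\log v}A .$$

Direct integration gives $\mathbb E_0[\zeta^2/v]=(4\pi/A)^2\bar M$. By the triangle inequality, conditional Jensen and (9),

$$\|Y_jM_j\|_2\le\Big(j-2+\frac{4\pi}A\Big)\sqrt{\frac{a_j\bar M}{j-2}} .$$

Hence $\mathbb E_0\Phi^2\le(1+4\pi/A)^2(Q-\Gamma^*)\bar M$. Fix $A$ so large that $\mathbb E_0\Phi^2<(Q-\Gamma)\bar M$.

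*Step 2: the termination rules.* Let $h_j=[Y_j]_H\,(s^{-2}-M_j)$ for $q\le j<Q$, and $h_Q=0$. Then $|h_j|\le H$ and $\mathbb E_0[h_j\mid y_{1:j}]=0$. As $H\to\infty$,

$$\Phi_H:=\mathbb E_0\Big[\frac{S_Q}{s^2}-\sum_{j=q}^{Q-1}h_j\,\Big|\,y_{1:Q}\Big]\ \longrightarrow\ S_QM_Q-\sum_{j=q}^{Q-1}Y_j(M_Q-M_j)=\Phi$$

in $L^2$. Fix $H$ and numbers $\omega_1,\omega_2$ such that

$$\mathbb E_0\Phi_H^2<\omega_1<\omega_2<(Q-\Gamma)\bar M . \tag{11}$$

For $\Delta<1/(6H)$, define three laws for one trial. Under $P_\pm$, the mean is $\pm\Delta$, and a running trial is terminated after step $j\in[q,Q)$ with probability $\Delta(2H\pm h_j)$. Under $P_\circ$, the mean is zero and this probability is $2H\Delta$.

As laws of $(s,\hat q,y_{1:\hat q})$, they have the positive likelihood ratio

$$\Lambda_\pm=\frac{dP_\pm}{dP_\circ}=\exp\Big(\pm\frac{\Delta S_{\hat q}}{s^2}-\frac{\Delta^2\hat q}{2s^2}\Big)\Big(1\pm\frac{h_{\hat q}}{2H}\Big)\prod_{j=q}^{\hat q-1}\Big(1\mp\frac{\Delta h_j}{1-2H\Delta}\Big).$$

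The likelihood ratio of the observed data is $\bar\Lambda_\pm=\mathbb E_\circ[\Lambda_\pm\mid\hat q,y_{1:\hat q}]$. Under $P_\circ$, the length is independent of $s$ and of the measurements. Therefore, as $\Delta\to0$,

$$\bar\Lambda_\pm=\begin{cases}1\pm\Delta\Phi_H+O(\Delta^2),&\hat q=Q,\\ 1+O(\Delta),&\hat q<Q.\end{cases}$$

The second case uses $\mathbb E_0[h_j\mid y_{1:j}]=0$. The implied constants, and also $1/\bar\Lambda_\pm$, are at most $C'e^{C'\|y\|}$ with $C'$ independent of small $\Delta$. This bound has all moments because $s$ is bounded. Since $P_\circ(\hat q<Q)=O(\Delta)$, Taylor's theorem gives

$$-\mathbb E_\circ\log\bar\Lambda_\pm=\mathbb E_\circ\big[\bar\Lambda_\pm-1-\log\bar\Lambda_\pm\big]=\frac{\Delta^2}2\,\mathbb E_0\Phi_H^2+O(\Delta^3). \tag{12}$$

*Step 3: change of measure.* Let $\tilde P_\pm$ draw the observed data from $P_\circ$, and then draw $s$ from its conditional law under $P_\pm$. Then $dP_\pm/d\tilde P_\pm=\bar\Lambda_\pm$.

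The density $d\tilde P_\pm/dP_\circ=\Lambda_\pm/\bar\Lambda_\pm$ tends to one pointwise on $\{\hat q=Q\}$, and the probability of this event tends to one. By Scheffé's lemma, the $\tilde P_\pm$-mean of the bounded variable $(\hat q-\Gamma)/s^2$ tends to $(Q-\Gamma)\bar M$. Using (11) and (12), fix $\Delta$ so small that, for both signs, this mean exceeds $\omega_2$ and $-\mathbb E_\circ\log\bar\Lambda_\pm<\Delta^2\omega_1/2$.

Take $N$ independent trials and $W=N\Delta^2\omega_2$. Any test has the same output distribution under $\tilde P_+^{\,N}$ and $\tilde P_-^{\,N}$. For one of the two signs, it is therefore wrong with probability at least $1/2$. By the law of large numbers, once $N$ exceeds a threshold that does not depend on the test, the following hold together with $\tilde P_\pm^{\,N}$-probability at least $1/4$ for that sign:

$$\text{the test errs},\qquad \Delta^2\sum_i\frac{\hat q_i-\Gamma}{s_i^2}\ge W,\qquad \prod_i\bar\Lambda_{\pm,i}\ge e^{-N\Delta^2\omega_1/2}.$$

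Under $P_\pm^N$, the event in (2) thus has probability at least $\frac14e^{-N\Delta^2\omega_1/2}$. For large $N$ this exceeds $e^{-W/2}$, so $\Gamma$ is not attainable.

### C.3 LENGTHS FIXED IN ADVANCE

If $\hat q_i$ is fixed before trial $i$, apply Sec. C.1 to that trial with both $q$ and $Q$ replaced by $\hat q_i$. Taking the largest of the finitely many resulting values of $s_0$ shows that every $\Gamma>2$ is attainable. Sec. C.2 with $q$ replaced by $Q$ uses only full-length trials, and excludes every $\Gamma<2$. □

## D LIMITATIONS

Both theorems assume that the measurements within a trial are independent Gaussians with a common level. Thm. 5.1 treats $q_{\max}$ as a constant, requires $\delta\le\varepsilon$, and gives the learner $N$, $\varepsilon$ and $\delta$. It allows a configuration to be trialed again, as in the algorithm analyzed in the OPPA paper but not in its implementation. We do not address memory constraints or computational cost. The lower bound in Thm. 5.2 concerns tests that must be valid for every termination rule, so a test designed for one known rule, such as OPPA's, may pay less.
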